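\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hD}{\tfrac12\Delta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Price of Jumps in Multidimensional Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the optimal long-run cost of impulse control for an $n$-dimensional
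jump diffusion having constant coefficients, mean zero and finite variance with
that for the Brownian motion of the same covariance. When every impulse has the
same cost, the worst ratio over all such processes and all nonnegative Lipschitz
running costs is of order $n$, and of order $n/\log n$ if the jumps are symmetric.
In contrast, for $n\ge3$ and every subadditive transaction cost that has a positive
lower bound, is continuous off the origin and tends to infinity, the worst ratio is
infinite.
\end{abstract}

\section{Introduction}

The subject of this paper is how much the jumps of an $n$-dimensional jump
diffusion can add to the cost of controlling it by impulses.

We use the model of Davis, Guo and Wu \cite{DGW} with constant coefficients and no
drift. The noise is
\begin{equation}\label{noise}
Z(t)=\sigma W(t)+\int_0^t\!\int_{\Rn}z\,\widetilde N(ds,dz),
\end{equation}
where $W$ is a Brownian motion and $\widetilde N$ is an independent compensated
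Poisson random measure with L\'evy measure $\nu$. Its covariance per unit time is
$\Sigma=\sigma\sigma^{\sf T}+\int zz^{\sf T}\nu(dz)$. A policy
$V=(\tau_1,\xi_1;\tau_2,\xi_2;\ldots)$ produces the state
$X(t)=x+Z(t)+\sum_{\tau_i\le t}\xi_i$ and costs
\begin{equation}
J_x[V]=\E\left(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_ie^{-r\tau_i}B(\xi_i)\right).
\end{equation}
The value function and the \emph{long-run cost} are
\begin{equation}\label{value}
u_r(x)=\inf_VJ_x[V],\qquad \lambda=\lim_{r\downarrow0}\,r\inf_xu_r(x).
\end{equation}
We write $\bar u_r$ and $\bar\lambda$ for the same quantities when $Z$ is replaced
by its \emph{diffusion approximation}, the Brownian motion with covariance $\Sigma$.

\paragraph{Jumps and the Diffusion Approximation}
It was shown in \cite{DGW}, under integrability conditions, that jumps do not spoil
the regularity which the value function has in the diffusion case \cite{GW}.
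Jumps of infinite variation were treated later in \cite{BEM}. We ask the
corresponding question for the size of the value function. If only the covariance
of the noise is known, by what factor can $\lambda$ exceed $\bar\lambda$?

In dimension one, long-run impulse control problems have been solved for Brownian
motion and for classes of L\'evy processes; see \cite{DY,CS}. Multidimensional
Brownian problems arise as small-cost limits in \cite{CRT}. For ergodic control of
pure jump processes, \cite{ABC} bounds the error of the diffusion approximation
when the jumps are small and frequent, with constants that depend on the data.
These results do not give a comparison that is uniform in $\nu$ and $f$.

The closest uniform result we know comes from spectral theory. For Brownian motion
in any domain, the largest mean exit time multiplied by the bottom of the Dirichlet
spectrum is at most $Cn$ \cite{BC,Vogt}. The Dirichlet form of a symmetric $Z$ is
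dominated by that of its diffusion approximation. Together these facts give a factor
$Cn$ for the problem of keeping a symmetric process inside a domain at a fixed cost
per impulse. This argument does not apply to asymmetric jumps, and we shall see
that it is not sharp for symmetric ones.

\paragraph{Our work}
For a fixed cost $B\equiv K$ we determine the worst ratio up to absolute constants.
It is $n/\log(n+1)$ for symmetric jumps (Theorem \ref{thm sym}) and $n$ for general
jumps (Theorem \ref{thm gen}). The upper bounds pass to the discounted value
functions, up to an additive term independent of $r$. To prove them we integrate a
subsolution of the jump problem against a density built from killed Brownian motion.
The extra logarithm in the asymmetric case comes from the compensator of the jumps,
which can drive the coordinates like the digits of a binary counter.

The transaction costs in \cite{DGW} tend to infinity, and there the answer is
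different. For each such cost and $n\ge3$, the ratio is unbounded over $Z$ and $f$,
even if the jumps are symmetric and carry an arbitrarily small share of the variance
(Theorem \ref{thm unb}). For $B(\xi)=K+\kappa|\xi|$ it is unbounded already in the
plane, if that share is not restricted (Theorem \ref{thm plane}). In both results
the covariance varies with the example. The first amplifies the simplest case of
Ornstein's $L^1$ non-inequality \cite{Orn} through nested switching problems;
recursions of this kind are familiar from metrical task systems \cite{BBBT}. The
second uses a Cantor set of Garnett's type \cite{Gar}.

\section{Assumptions and Notations}

A policy is admissible if $0\le\tau_1\le\tau_2\le\cdots\le\infty$ are stopping times
of the augmented filtration of $W$ and $\widetilde N$, $\tau_i\to\infty$ a.s., and
$\xi_i$ is measurable at time $\tau_i$. The following conditions are always in force.
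\begin{itemize}
\item[\bf(A1)] $Z$ has the form \eqref{noise}, with $\int|z|^2\nu(dz)<\infty$.
\item[\bf(A2)] $\sigma\sigma^{\sf T}$ is positive definite.
\item[\bf(A3)] $f\ge0$ is Lipschitz, with constant $C_f$.
\item[\bf(A4)] $B:\Rn\to\R$ is continuous off the origin, $\inf B=K>0$, and
$B(\xi_1+\xi_2)\le B(\xi_1)+B(\xi_2)$.
\end{itemize}
Condition (A4) covers the costs of \cite{DGW} as well as $B\equiv K$. It implies that
$K_1:=\sup_{|\xi|\le1}B(\xi)$ is finite and that $B$ grows at most linearly.

The generators of $Z$ and of its diffusion approximation are
\[
\G v=\tfrac12\tr(\sigma\sigma^{\sf T}D^2v)+\int(\delta_zv-z\cdot Dv)\,\nu(dz),
\qquad \bar\G v=\tfrac12\tr(\Sigma D^2v),
\]
where $\delta_zv(x)=v(x+z)-v(x)$. We also use the notations
\begin{align*}
C_b^\infty&=\text{smooth functions that are bounded together with each derivative},\\
\M v(x)&=\inf_{\xi}\,[v(x+\xi)+B(\xi)],\\
\cS(B)&=\{v\in C_b^\infty:v\le\M v\},\\
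\gamma_t&=\text{the centered Gaussian density with covariance }tI.
\end{align*}
The set $\cS(B)$ is convex and translation invariant. For $B\equiv K$ it consists of
the $v\in C^\infty_b$ with $\osc v:=\sup v-\inf v\le K$.

\section{Preliminary Results}

We begin by expressing $\lambda$ through subsolutions. The formula is the dual side
of the usual linear program for long-run control (cf.\ \cite{CRT}). We include a
proof because $f$ need not be coercive.

\begin{lemma}\label{lem dual}
The limit in \eqref{value} exists, is finite, and equals
\begin{equation}\label{dual}
\lambda=\sup_{v\in\cS(B)}\ \inf_{\Rn}\,(\G v+f).
\end{equation}
If $B\equiv K$, then $|u_r(x)-\lambda/r|\le K$ for all $x$ and all $r>0$.
\end{lemma}

\begin{proof}
Call the supremum $\lambda^*$. Let $v\in\cS(B)$ and $\G v+f\ge\ell$. It\^o's formula
for $e^{-rt}(v(X(t))-\sup v)$ gives $v(x)-\sup v\le J_x[V]-\ell/r$ for every policy.
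Hence
\begin{equation}\label{verif}
u_r\ge\ell/r-\osc v,
\end{equation}
and $\liminf_{r\downarrow0}r\inf u_r\ge\lambda^*$.

Conversely, fix $r$. Each finite $J_x[V]$ is Lipschitz in $x$ with constant $C_f/r$,
and so is $u_r$. Never intervening gives $0\le u_r\le f/r+C$. Intervening at time
zero gives $u_r\le\M u_r$. Waiting until time $t$ and then using a nearly optimal
policy, chosen from a countable family, gives
\[
u_r(x)\le\E\left(\int_0^te^{-rs}f(x+Z(s))\,ds+e^{-rt}u_r(x+Z(t))\right).
\]
Mollify this inequality at scale $\ve$ and let $t\downarrow0$. The mollification $v$
of $u_r$ satisfies $rv-\G v\le f+C_f\ve$, and therefore
\[
\G v+f\ge\ell:=r\inf u_r-C_f\ve .
\]
Moreover $v\le\M v$, and the derivatives of $v$ of positive order are bounded.

Let $\chi$ be smooth, concave and nondecreasing, with $\chi(s)=s$ for $s\le1$ and
$\chi$ constant for $s\ge3$. Then $v_j=j\chi(v/j)$ belongs to $\cS(B)$, and Taylor's
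formula gives $\G v_j\ge\chi'(v/j)\G v-C/j$. Where $\chi'(v/j)<1$ we have $v>j$, so
$f\ge\ell$ there if $j$ is large. Thus $\G v_j+f\ge\ell-C/j$ everywhere. It follows
that $\lambda^*\ge r\inf u_r$ for every $r$, which proves \eqref{dual}.

Resetting the state to the origin at integer times shows that $\lambda<\infty$. The
last assertion follows from \eqref{verif}, $\inf u_r\le\lambda/r$ and
$\osc u_r\le K$.
\end{proof}

The lemma applies to $\bar\lambda$ as well. Both long-run costs are nondecreasing in
$f$ and $B$, and positively homogeneous of degree one in the pair $(f,B)$.

\begin{lemma}\label{lem per}
If $f$ is invariant under a lattice of translations, not necessarily of full rank,
then the supremum in \eqref{dual} may be restricted to invariant functions.
\end{lemma}

\begin{proof}
Let $v\in\cS(B)$ and $\G v+f\ge\ell$. The averages of the translates of $v$ over
growing boxes in the lattice have the same two properties, and are bounded in every
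$C^k$. A subsequence converges locally uniformly, with all derivatives, to an
invariant function. Both properties pass to the limit, the second by dominated
convergence.
\end{proof}

\section{Fixed Transaction Cost}

In this section $c$ and $C$ denote positive absolute constants. Let $B\equiv K$. By
homogeneity and a linear change of variables we may take $K=1$ and $\Sigma=I$.
Replacing $Z(t)$ by $\sqrt\alpha\,Z(t/\alpha)$ and $f(x)$ by $f(x/\sqrt\alpha)/\alpha$
preserves these normalizations and divides both $\lambda$ and $\bar\lambda$ by
$\alpha$. To prove $\lambda\le2A\bar\lambda$ it therefore suffices to show that
\begin{equation}\label{normal}
B\equiv1,\quad\Sigma=I,\quad\bar\lambda<\tfrac12,\quad0<\ell<\lambda
\end{equation}
together imply $\ell\le A$. Below, $W$ is a standard $n$-dimensional Brownian motion.

\begin{lemma}\label{lem red}
Assume \eqref{normal}. There are a finite measure $\nu_0$, symmetric if $\nu$ is, and
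functions $f_0,v,g\in C_b^\infty$ such that $\int zz^{\sf T}\nu_0(dz)\le I$,
$f_0\ge0$, $0\le v\le1$, and the following hold.

\noindent(i) $0<g\le1$, $g(0)>\frac12$, and $(1+f_0)g-\hD g=1$.

\noindent(ii) Put $U=(1+v)^2$ and $\G_0U=\int(\delta_zU-z\cdot DU)\,\nu_0(dz)$, and
let $\|\cdot\|$ be the norm of $L^2(dx\,\nu_0(dz))$. Then for every $\phi\in L^2(\Rn)$,
\begin{equation}\label{energy}
2\ell\int\phi^2+\|\phi\,\delta_zv\|^2\le4\int f_0\phi^2+\int\phi^2\,\G_0U .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem dual} there are $\ve>0$ and $v\in C_b^\infty$ with $0\le v\le1$ and
$\G v+f\ge\ell+2\ve$. Form $\nu_0$ by restricting $\nu$ to $\{|z|>\eta\}$ and adding
atoms of mass $1/(2\eta^2)$ at $\pm\eta\sigma_i$ for each column $\sigma_i$ of
$\sigma$. For small $\eta$ we have $\G_0v+f\ge\ell+\ve$. Choose a smooth $\beta$ with
$(s-\ve)^+\le\beta(s)\le s^+$ and put $f_0=\beta(\ell+\ve-\G_0v)$. Then
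$0\le f_0\le f$ and $\G_0v+f_0\ge\ell$. Hence
\[
\G_0U=2(1+v)\G_0v+\int(\delta_zv)^2\nu_0(dz)\ge2\ell-4f_0+\int(\delta_zv)^2\nu_0(dz),
\]
which gives (ii).

Next let
\[
g(x)=\E\int_0^\infty\exp\Big(-t-\int_0^tf_0(x+W(s))\,ds\Big)dt .
\]
This is the bounded solution of the equation in (i), and it lies in $C_b^\infty$ by
interior elliptic estimates. We have $-g\in\cS(1)$ and
\[
\hD(-g)+f\ge(1+f_0)(1-g)\ge1-\sup g .
\]
Since $\bar\lambda<\frac12$, Lemma \ref{lem dual} gives $\sup g>\frac12$. Translating
$f_0$, $v$ and $g$ together, we obtain $g(0)>\frac12$.
\end{proof}

We shall use \eqref{energy} along with the elementary bounds
\begin{equation}\label{elem}
|\delta_zU|\le4|\delta_zv|\le4,\qquad\int|z|^2\nu_0(dz)\le n,\qquad
\|\delta_{sz}\phi\|\le\|D\phi\|_{L^2}\quad(0\le s\le1).
\end{equation}

\subsection{Special Case: Symmetric $\nu$}

\begin{theorem}[Symmetric Jumps]\label{thm sym}
Assume that $B\equiv K$ and that $\nu$ is symmetric. Then
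\[
\lambda\le C\,\frac{n}{\log(n+1)}\,\bar\lambda .
\]
For every $n$ and $K$ there are such a process, with independent coordinates, and a
convex $f$ for which $\lambda>c\,n\bar\lambda/\log(n+1)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Assume \eqref{normal} and apply Lemma \ref{lem red}. We have
\[
\hD g^2=|Dg|^2+2f_0g^2-2g(1-g)\ge|Dg|^2+2f_0g^2-\tfrac12 .
\]
By Dynkin's formula, $\int g^2\gamma_t\ge\frac18$ for $t\le\frac14$, and
$\int_0^{1/4}\!\int(|Dg|^2+2f_0g^2)\gamma_t\,dx\,dt\le1$. So for some
$t\in[\frac18,\frac14]$ the density $p=\gamma_t$ satisfies
\begin{equation}\label{goodt}
\int g^2p\ge\tfrac18,\qquad\int(|Dg|^2+2f_0g^2)p\le8 .
\end{equation}
Take $\phi=g\sqrt p$, so that $\|D\phi\|_{L^2}\le C\sqrt n$, and put
\[
R^2=\tfrac1{16}\log(n+1),\qquad H=(n+1)^{3/4}.
\]
Note that $ne^{R^2/t}\le H^2$. Let $\nu_R$ be the restriction of $\nu_0$ to
$\{|z|\le R\}$ and let $\G_RU=\int\delta_zU\,\nu_R(dz)$. By symmetry there is no
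compensator in $\G_0$, so
\begin{equation}\label{large}
\G_0U\le\G_RU+4n/R^2 .
\end{equation}

From $\int p(x+z)p(x+z')p(x)^{-1}dx=e^{z\cdot z'/t}$ we obtain, for $|s|\le1$,
\begin{align}
\iint\frac{(\delta_{sz}p)^2}{p}\,dx\,\nu_R(dz)
&=\int(e^{s^2|z|^2/t}-1)\,\nu_R(dz)\le CH^2,\label{gauss1}\\
\int\frac{(\G_Rp)^2}{p}\,dx
&=\iint\Big(\cosh\frac{z\cdot z'}t-1\Big)\nu_R(dz)\nu_R(dz')\le CH^2 .\label{gauss2}
\end{align}
In the last step we used that $\iint(z\cdot z')^2\nu_R(dz)\nu_R(dz')=\tr Q^2\le n$,
where $Q=\int zz^{\sf T}\nu_R(dz)\le I$. In particular $\|\G_Rp\|_{L^1}\le CH$.

The function $F(x,z)=p(x)U(x+z)-U(x)p(x+z)$ changes sign under
$(x,z)\mapsto(x+z,-z)$. Therefore
\begin{equation}\label{comm}
\int g^2p\,\G_RU-\int g^2U\,\G_Rp=\iint g^2F\,dx\,\nu_R(dz)
=-\frac12\iint\delta_z(g^2)\,F\,dx\,\nu_R(dz).
\end{equation}
Write $y=x+sz$. Then $\frac12|\delta_z(g^2)(x)|\le\int_0^1g(y)|z\cdot Dg(y)|\,ds$, and
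\[
F=p(y)\,\delta_zU(x)+U(x+z)\,(p(x)-p(y))-U(x)\,(p(x+z)-p(y)).
\]
Consequently
\[
\frac{g(y)|F|}{\sqrt{p(y)}}\le4\phi(x)|\delta_zv(x)|+4|\phi(y)-\phi(x)|
+4\,\frac{|p(x)-p(y)|+|p(x+z)-p(y)|}{\sqrt{p(y)}} .
\]
For each $s$, the right side has norm at most $4\|\phi\,\delta_zv\|+CH$ in
$L^2(dx\,\nu_R(dz))$, by \eqref{elem} and \eqref{gauss1}. The function
$\sqrt{p(y)}\,z\cdot Dg(y)$ has norm at most $\sqrt8$, by \eqref{goodt}. Applying the
Cauchy--Schwarz inequality in \eqref{comm}, and using \eqref{large} and
\eqref{gauss2}, we find
\[
\int\phi^2\,\G_0U\le4n/R^2+CH+C\|\phi\,\delta_zv\| .
\]
Insert this in \eqref{energy} and absorb the last term on the left. By \eqref{goodt},
\[
\ell\le C(n/R^2+H)\le Cn/\log(n+1).
\]

\emph{Lower bound.} Take $K=1$ and $\sigma\sigma^{\sf T}=\frac12I$, and let $\nu$ give
mass $\frac1{36}$ to each of the points $\pm3e_i$. Then $\Sigma=I$. Write
$Q_a=[-a,a]^n$ and $f=M\dist(\cdot,Q_1)$. Choose a smooth $v$ with $0\le v\le1$,
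equal to $0$ on $Q_{5/4}$ and to $1$ off $Q_{3/2}$. Every jump from $Q_{5/4}$ leaves
$Q_{3/2}$, so $\G v=n/18$ on $Q_{5/4}$. Elsewhere $f\ge M/4$. Hence $\lambda\ge n/18$
for large $M$.

Let $\tau$ be the exit time of $W$ from $Q_1$. If $w\in\cS(1)$ and $\hD w+f\ge\ell$,
Dynkin's formula gives $\ell\,\E\tau\le1$. The bound
$\mathbb P(\tau\le t)\le2ne^{-1/(2t)}$ at $t=1/(2\log4n)$ shows that
$\E\tau\ge1/(4\log4n)$. Thus $\bar\lambda\le4\log4n$.
\end{proof}

\subsection{More General Case: Arbitrary $\nu$}

The energy term in \eqref{energy} does not control the odd part of the generator.
For that part we need a density whose Laplacian is bounded in $L^1$ independently of
the dimension.

\begin{lemma}\label{lem dens}
In the setting of Lemma \ref{lem red} there is a smooth $\phi>0$ such that $m=\phi^2$
satisfies
\[
\int m\ge\tfrac1{16},\qquad\int(1+2f_0)m\le1,\qquad
\|\hD m\|_{L^1}\le2,\qquad\int|D\phi|^2\le4n .
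\]
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the bounded solutions of
\[
p-\hD p=\gamma_{1/4},\qquad(1+f_0)q-\hD q=\gamma_{1/4}.
\]
Then $0<q\le p$. Since $p=\int_0^\infty e^{-t}\gamma_{t+1/4}\,dt$, we have $\int p=1$,
and $\int|Dp|^2/p\le4n$ by convexity. The resolvent of $f_0-\hD$ has a symmetric
kernel, and $\hD g\ge-1$. Hence
\[
\int q=\int g\,\gamma_{1/4}\ge g(0)-\tfrac14\ge\tfrac14 .
\]
Put $h=q/p$ and $\phi=h\sqrt p$, so that $m=q^2/p\le p$. The Cauchy--Schwarz
inequality gives $\int m\ge\frac1{16}$. Furthermore,
\[
\hD m=h\,\Delta q-\tfrac12h^2\Delta p+p|Dh|^2
=(1+2f_0)m+p|Dh|^2-(2h-h^2)\gamma_{1/4}.
\]
Integrate against dilations of a cutoff function. As $m\in L^1$ and
$0\le2h-h^2\le1$, we get
\[
\int\big((1+2f_0)m+p|Dh|^2\big)\le1 .
\]
This gives the second and third bounds, and also $\|D\phi\|_{L^2}\le1+\sqrt n$.
\end{proof}

\begin{lemma}\label{lem odd}
Let $S_zm=\frac12(m(\cdot+z)-m(\cdot-z))-z\cdot Dm$. If $m\in W^{1,1}(\Rn)$ and
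$\Delta m\in L^1$, then
\[
\|S_zm\|_{L^1}\le5|z|^2\,\|\hD m\|_{L^1}.
\]
\end{lemma}

\begin{proof}
For a unit vector $e$ we have $\|\partial_e^k\gamma_t\|_{L^1}\le\sqrt{k!}\,t^{-k/2}$.
Taylor's formula then gives
\[
\|S_z\gamma_t\|_{L^1}\le\min\{2|z|t^{-1/2},\ \tfrac12|z|^3t^{-3/2}\}.
\]
Splitting at $t=|z|^2$, we see that the integral over $t>0$ is at most $5|z|^2$. Now
apply $S_z$ to the identity $m=m*\gamma_T-\int_0^T(\hD m)*\gamma_t\,dt$ and let
$T\to\infty$.
\end{proof}

\begin{theorem}[General Jumps]\label{thm gen}
Assume that $B\equiv K$. Then
\[
\lambda\le Cn\,\bar\lambda .
\]
For every $n$ and $K$ there are a process $Z$ with independent coordinates and a
smooth periodic $f$ for which $\lambda>cn\,\bar\lambda$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Assume \eqref{normal}, and take $m=\phi^2$ from Lemma
\ref{lem dens}. Note that $Dm=2\phi D\phi\in L^1$. Separating the even and odd parts
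of $\G_0$ gives
\[
\int m\,\G_0U=-\frac12\iint\delta_zm\,\delta_zU\,dx\,\nu_0(dz)
-\iint U\,S_zm\,dx\,\nu_0(dz).
\]
Since $\delta_zm=2\phi\,\delta_z\phi+(\delta_z\phi)^2$, by \eqref{elem} the first term
is at most
\[
4\|\phi\,\delta_zv\|\,\|\delta_z\phi\|+2\|\delta_z\phi\|^2
\le\|\phi\,\delta_zv\|^2+24n .
\]
The second is at most $40n$ by Lemma \ref{lem odd}. Thus \eqref{energy} yields
$\ell/8\le2+64n$.

\emph{Lower bound.} Take $K=1$. Let the coordinates of $Z$ be independent, and let
the $k$-th have Gaussian variance $\ve$ and compensated jumps of size $-2^{-k/2}$ at
rate $(1-\ve)2^k$. Then $\Sigma=I$. Put $y_k=2^{k/2}x_k$. On functions that are
$1$-periodic in each $y_k$, the jumps act only through their compensator:
\[
\G=(1-\ve)\,\omega\cdot D_y+\tfrac\ve2\Delta_x,\qquad\omega=(2,4,\ldots,2^n).
\]
Let $J=[0,\frac12]\subset\R/\mathbb Z$ and $\rho_j=2^{-j/2}/4$. Let $a$ be a
mollification of $2\cdot\mathbf 1_J$ supported within distance $\rho_n$ of $J$. Then
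$a(s)+a(s+\frac12)=2$. Set
\[
f(y)=\prod_{k=1}^na(y_k).
\]
Along the line $y+t\omega$, the shift $t\mapsto t+2^{-k-1}$ changes the $k$-th factor
from $a$ to $2-a$ and fixes the later ones. Removing the factors in the order
$k=1,\ldots,n$, we find that $\int_0^1f(y+t\omega)\,dt=1$ for every $y$. So
\[
v(y)=\int_0^1(1-t)f(y+t\omega)\,dt
\]
satisfies $0\le v\le1$ and $\omega\cdot D_yv+f=1$. Hence $\lambda\ge\frac12$ for
small $\ve$.

It remains to prove $\bar\lambda\le C/n$, which we do with a logarithmic cutoff.
Integrals are now averages over a period. Let $\chi_j(s)$ equal $1$ for
$\dist(s,J)\le\rho_{j+1}$, vanish for $\dist(s,J)\ge\rho_j$, and be affine in the
distance in between. Then
\[
\int\chi_j^2\le\tfrac12(1+2^{-j/2}),\qquad\int(\chi_j')^2\le C2^{j/2}.
\]
For $1\le i\le n$ put $\Phi_i=\prod_{k\le i}\chi_{i-k}(y_k)$. Since
$\prod_j(1+2^{-j/2})<\infty$,
\[
\int|D_x\Phi_i|^2\le C\sum_{k\le i}2^k\,2^{(i-k)/2}\,2^{-i}\le C .
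\]
We have $\Phi_i=1$ wherever $f>0$, and also wherever $\Phi_{i'}>0$ for some $i'>i$.
In particular $D_x\Phi_i\cdot D_x\Phi_{i'}=0$ a.e.\ for $i\ne i'$. The function
$\phi=1-\frac1n\sum_i\Phi_i$ therefore satisfies
\[
f\phi=0,\qquad\int|D_x\phi|^2\le C/n,\qquad\int\phi^2\ge\int(1-\chi_0)^2\ge c .
\]

Suppose that $w$ is smooth and periodic, $0\le w\le1$, and $\hD_xw+f\ge\ell>0$. Then
$\hD_x(1+w)^2\ge2\ell-4f+|D_xw|^2$. Multiplying by $\phi^2$ and integrating by parts,
\[
2\ell\int\phi^2\le\int\big(4\phi|D_x\phi||D_xw|-\phi^2|D_xw|^2\big)\le4\int|D_x\phi|^2 .
\]
Lemmas \ref{lem dual} and \ref{lem per} now give $\bar\lambda\le C/n$.
\end{proof}

\begin{corollary}\label{cor bounded}
(i) If $B\equiv K$, then $u_r(x)\le Cn\,(\bar u_r(x)+K)$ for all $x$ and all $r>0$.

\noindent(ii) If $B$ is bounded, then $\lambda\le Cn\,(\sup B/K)\,\bar\lambda$.

\noindent If $\nu$ is symmetric, $n$ may be replaced by $n/\log(n+1)$ in both bounds.
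\end{corollary}

\begin{proof}
For (i), combine the two theorems with the last assertion of Lemma \ref{lem dual}.
For (ii), monotonicity and homogeneity give
$\lambda(f,B)\le(\sup B/K)\,\lambda(f,K)$ and $\bar\lambda(f,K)\le\bar\lambda(f,B)$.
\end{proof}

\section{Unbounded Transaction Cost}

We turn to costs that tend to infinity, as those of \cite{DGW} do. In dimension at
least three no uniform bound survives, however slow the growth.

\begin{theorem}[No Uniform Bound]\label{thm unb}
Let $n\ge3$, and assume that $B(\xi)\to\infty$ as $|\xi|\to\infty$. For every
$\ve\in(0,1)$ and $R>0$ there are a nonnegative $f\in C_b^\infty$ and a process $Z$,
whose L\'evy measure is symmetric and supported on two points, such that
\[
\int zz^{\sf T}\nu(dz)\le\ve\Sigma\qquad\text{and}\qquad\lambda>R\,\bar\lambda .
\]
\end{theorem}

\begin{theorem}[Proportional Cost in the Plane]\label{thm plane}
Let $n=2$ and $B(\xi)=K+\kappa|\xi|$ with $K,\kappa>0$. For every $R>0$ there are a
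nonnegative $f\in C_b^\infty$ and a process $Z$ with symmetric jumps such that
$\lambda>R\,\bar\lambda$.
\end{theorem}

In either case $\inf u_r>R\inf\bar u_r$ for all small $r$. Theorem \ref{thm unb} and
Corollary \ref{cor bounded} together give a dichotomy.

\begin{corollary}
Let $n\ge3$ and let $B$ be a nondecreasing function of $|\xi|$. There is a constant
$R$ such that $\lambda\le R\bar\lambda$ for all $Z$ and $f$ if and only if $B$ is
bounded.
\end{corollary}

\begin{remark}
In our examples $f$ is periodic in two variables and each jump is a period. The jumps
thus take variance away from the diffusion without changing the running cost. The
covariance $\Sigma$ depends on $R$ and is chosen very anisotropic. We do not determine
the worst ratio when both an unbounded $B$ and the covariance are prescribed.
\end{remark}

Theorem \ref{thm unb} is proved in the next section, and Theorem \ref{thm plane} in
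the appendix.

\section{Proof of Theorem \ref{thm unb}}

Split $\Rn=\R^2\times\R^{n-2}$. We shall make the first two coordinates too expensive
to control and the others almost free of noise. What remains is a switching problem,
with switching cost
\[
b(s)=\inf_{\xi'\in\R^2}B(\xi',s),\qquad s\in\R^{n-2}.
\]
The function $b$ is Borel and subadditive, $b\ge K$, $b\le K_1$ on the unit ball, and
$b(s)\to\infty$ as $|s|\to\infty$. On $\T^2=\R^2/\mathbb Z^2$ we compare $\hD$ with
\[
L=\tfrac12\big(\partial_1^2+(1-\ve)\partial_2^2\big).
\]
For a finite set $P\subset\R^{n-2}$ and $h\in\R^P$ with $\sum_ph_p=0$, let
\[
[h]_P=\max\Big\{\sum_ph_pw_p:\ w_p-w_q\le b(q-p)\text{ for all }p,q\in P\Big\}.
\]
This is a finite, nonnegative and sublinear function of $h$.

\begin{definition}
A \emph{switching system} consists of a finite set $P\subset\R^{n-2}$, a number
$\ell>0$, and smooth functions $v_p$, $f_p\ge0$, $m_p\ge0$ on $\T^2$ $(p\in P)$ such that
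\[
Lv_p+f_p\ge\ell,\qquad v_p-v_q\le b(q-p),\qquad\sum_pm_p=1 .
\]
Its \emph{Brownian cost} is
\begin{equation}\label{barl}
\bar\ell=\int_{\T^2}\Big(\sum_pf_pm_p+[\hD m]_P\Big)dy .
\end{equation}
\end{definition}

We shall find systems with $\bar\ell/\ell$ arbitrarily small. The building block has
two modes.

\begin{lemma}\label{lem two}
For every $\theta>0$ there are $\Lambda>0$ and smooth functions
$\Psi_i,\chi_i,\zeta_i,\Pi_i$ on $\T^2$ $(i=0,1)$, the last three with values in
$[0,1]$, such that
\[
L\Psi_i+\chi_i\ge\Lambda,\qquad\zeta_i=1\text{ where }\chi_i>0,\qquad
\Pi_0+\Pi_1=1,\qquad\theta a+d<\theta\Lambda .
\]
Here $a=\sum_i\int\Pi_i\zeta_i$ and $d=\frac12\osc(\Psi_0-\Psi_1)\,\|\hD\Pi_0\|_{L^1}$.
\end{lemma}

\begin{proof}
The Laplacians of the mollifications of the Green function of $\T^2$ are bounded in
$L^1$. Their images under $L$ are not, by Fatou's lemma, because $\partial_2^2\log|y|$
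is not integrable near the origin. So there is a smooth $\varphi$ with
$\theta\|L\varphi\|_{L^1}>\|\hD\varphi\|_{L^1}$, and then a smooth $\Psi$ with
\begin{equation}\label{orn}
\theta\int\varphi\,L\Psi>\|\Psi\|_{L^\infty}\|\hD\varphi\|_{L^1}.
\end{equation}
Multiply $\varphi$ and $\Psi$ by small positive constants so that
$|\varphi|,|L\Psi|\le\frac14$. Put
\[
\Pi_i=\tfrac12+(-1)^i\varphi,\qquad F_i=\tfrac12-(-1)^iL\Psi .
\]

Divide $\T^2$ into $j^2$ equal squares. In each, take the concentric square whose
relative area is the value of $F_i$ at the center. Choose smooth $\chi_i,\zeta_i$ with
values in $[0,1]$, within $1/j$ in $L^1$ of the indicator of the union of these
squares, and with $\zeta_i=1$ where $\chi_i>0$. Both converge weakly in $L^2$ to $F_i$
as $j\to\infty$. The mean-zero solutions of
\[
L\psi_i=F_i-\chi_i-\int(F_i-\chi_i)
\]
then tend to zero weakly in $W^{2,2}(\T^2)$, hence uniformly. Set
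$\Psi_i=(-1)^i\Psi+\psi_i$. Then $L\Psi_i+\chi_i\ge\Lambda$ with
$\Lambda=\frac12-o(1)$, while
\[
a=\tfrac12-2\int\varphi\,L\Psi+o(1),\qquad
d\le2\|\Psi\|_{L^\infty}\|\hD\varphi\|_{L^1}+o(1).
\]
By \eqref{orn}, $\theta a+d<\theta\Lambda$ for large $j$.
\end{proof}

\begin{lemma}\label{lem amp}
The infimum $\theta$ of $\bar\ell/\ell$ over all switching systems is zero.
\end{lemma}

\begin{proof}
The system with one mode, $v=0$ and $f=m=\ell=1$ shows that $\theta\le1$. Suppose that
$\theta>0$, and apply Lemma \ref{lem two}. Fix a system with $\bar\ell/\ell$ so close
to $\theta$ that
\begin{equation}\label{gain}
a\bar\ell+d\ell<\theta\Lambda\ell .
\end{equation}
We place a rapidly oscillating copy of it in each of the two modes. Below $N$ is a
large integer, and the implied constants do not depend on $N$.

Fix a unit vector $e\in\R^{n-2}$. Let $s_N$ be the first of $e,2e,3e,\ldots$ with
\[
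b(s_N)+b(-s_N)\ge N^2\ell\osc(\Psi_0-\Psi_1)+N .
\]
By subadditivity, $|s_N|\to\infty$, and the two sides differ by at most $2K_1$ for
large $N$. Thus $P'=P\cup(P+s_N)$ is a disjoint union. Let
$C_0=2\max_p\|v_p\|_{L^\infty}+\max_{p,q}b(p-q)$. For $N\ge2C_0$ there is a constant
$c_N$ such that
\begin{equation}\label{cN}
-b(-s_N)+C_0\le N^2\ell(\Psi_0-\Psi_1)+c_N\le b(s_N)-C_0 .
\end{equation}
For $p\in P$ and $i=0,1$ define
\begin{align*}
v'_{p+is_N}(y)&=N^2\ell\,\Psi_i(y)-ic_N+\chi_i(y)v_p(Ny),\\
f'_{p+is_N}(y)&=N^2\chi_i(y)f_p(Ny),\\
m'_{p+is_N}(y)&=\frac{\Pi_i(y)}{|P|}+\Pi_i(y)\zeta_i(y)\Big(m_p(Ny)-\frac1{|P|}\Big).
\end{align*}
The functions $m'$ are nonnegative and sum to one. The constraints on $v'$ hold within
each copy of $P$ because $0\le\chi_i\le1$. Between the copies, \eqref{cN} gives
\[
v'_p-v'_{q+s_N}\le b(s_N)-b(p-q)\le b(q+s_N-p),
\]
and the opposite direction is similar. Also,
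\[
Lv'_{p+is_N}+f'_{p+is_N}\ge N^2\ell\,(L\Psi_i+\chi_i)-O(N).
\]
So we have a switching system with $\ell'=N^2\Lambda\ell-O(N)$.

We estimate its Brownian cost by sublinearity. The first summand of $m'$ contributes
to $\int[\hD m']_{P'}$ at most
\[
\int\Big(b(s_N)(\hD\Pi_0)^++b(-s_N)(\hD\Pi_0)^-\Big)
=\frac{b(s_N)+b(-s_N)}2\,\|\hD\Pi_0\|_{L^1}=N^2d\ell+O(N).
\]
The second summand has sum zero on each copy of $P$. On the $i$-th copy, $\hD$ maps it
to $N^2\Pi_i\zeta_i\,(\hD m)(Ny)+O(N)$. For vectors of sum zero carried by one copy we
have $[\,\cdot\,]_{P'}\le[\,\cdot\,]_P$. Finally, since $\zeta_i=1$ where $\chi_i>0$,
\[
f'_{p+is_N}m'_{p+is_N}\le N^2\Pi_i\zeta_i\,(f_pm_p)(Ny).
\]
Writing $\Theta$ for the integrand in \eqref{barl}, we conclude that
\[
\bar\ell'\le N^2\sum_i\int\Pi_i\zeta_i\,\Theta(Ny)\,dy+N^2d\ell+O(N)
=N^2\big(a\bar\ell+d\ell+o(1)\big).
\]
By \eqref{gain}, $\bar\ell'/\ell'<\theta$ for large $N$, a contradiction.
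\end{proof}

\begin{proof}[Proof of Theorem \ref{thm unb}]
Let $C_B=1+2K_1/K$. By Lemma \ref{lem amp}, fix a switching system with
\begin{equation}\label{choice}
2R\,\bar\ell<\frac{\ell}{2(C_B+1)} .
\end{equation}
Let $M\ge1$ be large. Constants $C$ may now depend on the system, but not on $M$.

Let $Z$ have independent coordinates with Gaussian variances
$M^2,(1-\ve)M^2,M^{-1},\ldots,M^{-1}$, and jumps $\pm Me_2$ at rate $\ve/2$ each. Then
$\int zz^{\sf T}\nu(dz)\le\ve\Sigma$. In the coordinates $x=(My,s)$, and on functions
that are $\mathbb Z^2$-periodic in $y$,
\[
\G=L_y+\tfrac1{2M}\Delta_s,\qquad\bar\G=\hD_y+\tfrac1{2M}\Delta_s .
\]
An impulse $\xi=(\xi',\xi'')$ moves $(y,s)$ to $(y+\xi'/M,\,s+\xi'')$.

\emph{Lower bound for $\lambda$.} Let $b_0=b$ off the origin and $b_0(0)=0$. The
bounded function
\[
\hat v(y,s)=\min\Big\{\max_p\|v_p\|_{L^\infty},\ \min_p\,[v_p(y)+b_0(p-s)]\Big\}
\]
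satisfies $\hat v(y,p)=v_p(y)$ and $\hat v(y,s)-\hat v(y,s')\le b(s'-s)$. Choose
$\rho\le1$ such that the balls $|s-p|\le\rho$ are disjoint, and redefine $\hat v$ to
be $v_p(y)$ on each of them. The last inequality then holds with
$b+2K_1\le C_Bb$ in place of $b$. A sufficiently fine mollification gives
$v\in C_b^\infty$, periodic in $y$ and independent of $M$, with
\[
v(y,s)-v(y,s')\le C_B\,b(s'-s),\qquad
\G v+f_p\ge\ell/2\quad\text{for }|s-p|\le\rho/2 .
\]
Choose a nonnegative $f\in C_b^\infty$, periodic in $y$ and independent of $M$ as a
function of $(y,s)$, as follows. It equals $f_p(y)$ for $|s-p|\le\rho/4$, is at least
$f_p(y)$ for $|s-p|\le\rho/2$, and is elsewhere so large that $\G v+f\ge\ell/2$ holds
everywhere for all $M\ge1$.

Since $B\ge K$ and $B$ tends to infinity, for large $M$ we have
\[
v(y,s)-v(y+\xi'/M,s+\xi'')\le C_B\,b(\xi'')+C\min\{1,|\xi|/M\}\le(C_B+1)B(\xi).
\]
Thus $v/(C_B+1)\in\cS(B)$. As $f\ge0$, Lemma \ref{lem dual} gives
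$\lambda\ge\ell/(2(C_B+1))$.

\emph{Upper bound for $\bar\lambda$.} Let $w\in\cS(B)$ be periodic in $y$, with
$\bar\G w+f\ge\ell_1\ge0$. Fix a smooth probability density $\eta$ supported in
$|s|\le\rho/4$, and put $w_p(y)=\int w(y,p+s)\eta(s)\,ds$. Since
$|w(y,p+s)-w(y,p)|\le K_1$ on that support, integration by parts in $s$ gives
\begin{equation}\label{wp}
\hD w_p+f_p\ge\ell_1-C/M .
\end{equation}
In particular $\Delta w_p\ge-C$. As $\Delta w_p$ has mean zero,
$\|\Delta w_p\|_{L^1}\le C$, and so $\|Dw_p\|_{L^1}\le C$.

Choose $\xi'_{pq}$ with $B(\xi'_{pq},q-p)\le2b(q-p)$. Then
\[
w_p-w_q\le2b(q-p)+E\le(2+E/K)\,b(q-p),
\]
where $E=\sum_{p,q}|w_q(\cdot+\xi'_{pq}/M)-w_q|$ satisfies $\int E\le C/M$. Hence
$\sum_pw_p\,\hD m_p\le(2+E/K)[\hD m]_P$. Multiply \eqref{wp} by $m_p$, sum over $p$
and integrate by parts. The result is $\ell_1\le2\bar\ell+C/M$. By Lemmas
\ref{lem dual} and \ref{lem per}, $\bar\lambda\le2\bar\ell+C/M$. In view of
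\eqref{choice}, $\lambda>R\bar\lambda$ for large $M$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm plane}}

The running cost will concentrate near a Cantor set that meets every horizontal line,
but which planar Brownian motion can avoid cheaply by horizontal impulses. This is a
control version of Garnett's example \cite{Gar}. The capacity associated with one
bounded partial derivative is studied in \cite{MPV}; we give a direct argument.

Let $T_i(x)=(x+a_i)/3$, with $a_0=(0,0)$, $a_1=(2,1)$ and $a_2=(0,2)$. Let $\mu$ be the
self-similar probability measure of these maps with equal weights. It is singular,
gives no mass to the boundary of the unit square, and has a uniform second marginal.
Distinct squares of generation $k$ are at least $3^{-k}$ apart in the maximum norm.
Regard $\mu$ as a measure on $\T^2$, and let $f_j$ be its mollification at scale $1/j$.

Since $\int_0^1f_j\,dx_1=1$ for every $x_2$, there is a smooth periodic $v_j$ with
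$\frac12\partial_1^2v_j+f_j=1$, and $|\partial_1v_j|\le2$. Put
\[
M_j=1+\|\partial_2v_j\|_{L^\infty},\qquad B_j(\xi)=1/j+|(\xi_1,M_j\xi_2)| .
\]
A diagonal change of variables turns $jKB_j$ into $K+\kappa|\xi|$, so we may work with
$B_j$. Let $Z$ have Gaussian variances $1$ and $\ve_j$, and jumps $\pm e_2$ at rate
$(1-\ve_j)/2$ each. Then $\Sigma=I$, and
$\G=\frac12(\partial_1^2+\ve_j\partial_2^2)$ on periodic functions. As
$v_j/3\in\cS(B_j)$, we have $\lambda(f_j,B_j)\ge\frac14$ if $\ve_j$ is small. The
theorem therefore follows from the next lemma.

\begin{lemma}
$\bar\lambda(f_j,B_j)\to0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Otherwise there are $\ell>0$ and, along a subsequence, periodic $w_j\in\cS(B_j)$ of
mean zero with $\hD w_j+f_j\ge\ell$. Then $\|\hD w_j\|_{L^1}\le2$, so a further
subsequence converges in $L^1(\T^2)$ to some $w$. We have $|\partial_1w|\le1$, and
$\zeta=\hD w$ is a finite signed measure of total mass zero with
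$\zeta+\mu\ge\ell\,dx$.

Write $\zeta=h\mu+\zeta_s$ with $\zeta_s\perp\mu$. Since $\mu$ is singular,
$\zeta_s\ge\ell\,dx$, and so $\int h\,d\mu\le-\ell$. A disc of radius $t$ has
$\mu$-measure at most $2t$. By the differentiation theorem for measures there is thus
a point $x_0$ of the Cantor set, inside the unit square, such that $h_0:=h(x_0)\ne0$ and
\begin{equation}\label{diff}
|\zeta-h_0\mu|(\{|x-x_0|<t\})=o(t).
\end{equation}

Let $T^{(k)}=T_{i_1}\circ\cdots\circ T_{i_k}$ map the unit square onto the square of
generation $k$ that contains $x_0$, and let $O=(-\frac14,\frac54)^2$. From now on
$\mu$ denotes the measure in the plane. By self-similarity, the separation of the
squares and \eqref{diff}, the measures $\hD(3^kw\circ T^{(k)})$ converge to $h_0\mu$
in total variation on $O$. A weak-$*$ limit point $q$ of $(\partial_1w)\circ T^{(k)}$
therefore satisfies $|q|\le1$ and $\hD q=h_0\,\partial_1\mu$ in $O$. By Weyl's lemma,
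\[
G(x)=\int\frac{x_1-y_1}{|x-y|^2}\,\mu(dy)
\]
is locally essentially bounded in $O$.

Now let $x^*=(1,\frac12)$, the fixed point of $T_1$. For $x=x^*+te_1$ with $t\ge0$ the
integrand is nonnegative. At $x=x^*$, the disjoint squares $T_1^kT_0([0,1]^2)$,
$k\ge0$, all contribute the same positive amount. Fatou's lemma gives
$G(x^*+te_1)\to\infty$ as $t\downarrow0$. Since $G$ is continuous on $\{x_1>1\}$, this
is a contradiction.
\end{proof}

\end{document}
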